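# Learning Reward Machines from Depth-One Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward machine can be learned from a maximum entropy expert whose policy is known after all histories up to a sufficient depth. Shehab, Aspeel and Ozay proved that depth $|\mathcal S|u_{\max}^2$ is sufficient and asked for a tighter bound. We show that, generically, depth one carries almost all of the information in the infinite-depth policy. Take any finite Markov Decision Process (MDP) in which actions influence every transition. Choose a discount factor outside a countable set, and add known, arbitrarily small random costs to the actions. With probability one, any two reward machines that induce the same first action distributions also induce the same distribution after every history that avoids some set of at most $dq$ states. Here $d$ is the out-degree of the MDP and $q$ is the number of unknown real reward values. The number of machine nodes is unrestricted. In grid worlds with rooms wider than $4q$, depth one identifies every non-stuttering machine up to shaping. This width is optimal up to a constant factor: in much narrower rooms, no depth suffices without a node bound. We also prove a depth-one theorem without added costs for large generic MDPs, and a finite-sample guarantee for demonstrations consisting of one action.

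## 1 Introduction

Many tasks have stages, so the right action depends on what has already been accomplished. Reward machines (RMs) describe such tasks by an automaton that reads high-level observations and emits rewards (Toro Icarte et al., 2018). Inferring the automaton from behavior extends inverse reinforcement learning (IRL) (Ng and Russell, 2000) to objectives with memory. A basic question is how much of a task the expert must carry out before the task can be identified.

Earlier methods infer automata from observed rewards (Xu et al., 2020), from queries (Angluin, 1987), or by Bayesian inference over demonstrations (Topper et al., 2024). Shehab et al. (2025) observe only the expert's action distributions. They collect pairs of histories that must lead to different nodes and pass them to a SAT solver. They prove that histories of length $|\mathcal S|u_{\max}^2$ suffice, where $u_{\max}$ bounds the number of nodes. Their experiments need far less, and they leave a tighter bound and an on-the-fly verification test as open problems. Shehab et al. (2026) obtain the same bound for unknown labels and select histories actively. Murjani and Patel (2026) decide whether a behavior policy distinguishes two given non-Markovian models. For Markovian rewards, identifiability is characterized by Cao et al. (2021) and Shehab et al. (2024).

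The depth bounds above come from following the expert until every stage of the task has been seen. An optimal expert, however, plans ahead, so its first action already depends on every stage. The difficulty is that different futures can have identical effects on that action, especially when real-valued rewards are tuned to the environment. We prove that such cancellations are limited by the number of reward values available for tuning.

- After a generic perturbation, agreement between two experts propagates along every controlled transition, except into at most $dq$ states (Theorem 1). This holds for all pairs of machines simultaneously, and the dynamics may be deterministic.
- In grid worlds, the first action distributions at $4q+1$ cells identify a non-stuttering task of any length (Theorem 2). The required room width is optimal up to a constant (Proposition 3).
- Without the perturbation, depth one suffices for almost every kernel if each label is carried by enough states (Theorem 3).

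Adding known rewards to probe an expert appears in Amin et al. (2017). Our parameter counting follows the pattern of Sontag (2002). The main new ingredient is a rank bound for the soft Bellman equation, which rests on the functional transcendence theorem of Ax (1971). That theorem has been combined with linear spaces of irrational slope by Zilber (2003) and Bays et al. (2010), and applied to attention networks by Marcotte and Bruna (2026).

**Notation:** The last element of a finite sequence $\tau$ is $\tau_{end}$, and $\tau t$ is its extension by $t$. "Almost every" refers to Lebesgue measure. Transcendence degree over $\mathbb C$ is denoted by $\operatorname{td}$.

## 2 Preliminaries and Problem Statement

### 2.1 Markov Decision Processes and Reward Machines

A labeled MDP model consists of a finite state set $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, a kernel $\mathcal P$, a discount factor $\gamma\in(0,1)$ and a labeling $L:\mathcal S\to\mathrm{AP}$. We put $k=|\mathrm{AP}|$ and $D=|\mathcal S||\mathcal A|$.

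There is an *edge* $s\to t$ if $\mathcal P(t|s,a)>0$ for some $a$. The edge is *controlled* if $\mathcal P(t|s,a)$ is not the same for all $a$. Let $d$ be the largest number of controlled edges leaving a state. In a deterministic MDP where each state has at least two successors, every edge is controlled. A *history* is a finite path. As in Shehab et al. (2025), it may start at any state.

A reward machine $\mathcal R=(\mathcal U,u_I,\mathrm{AP},\delta_{\mathbf u},\delta_{\mathbf r})$ has a finite set of nodes $\mathcal U$, an initial node $u_I$, transitions $\delta_{\mathbf u}:\mathcal U\times\mathrm{AP}\to\mathcal U$ and rewards $\delta_{\mathbf r}:\mathcal U\times\mathrm{AP}\to\mathbb R$. It is *non-stuttering* if $\delta_{\mathbf u}(\delta_{\mathbf u}(u,p),p)=\delta_{\mathbf u}(u,p)$ for all $u,p$. The *return* of an infinite path is

$$J^{\mathcal R}(s_0s_1\cdots)=\sum_{j\ge0}\gamma^j\,\delta_{\mathbf r}(u_j,L(s_{j+1})),$$

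where $u_j$ is the node reached from $u_I$ after reading $L(s_0)\cdots L(s_j)$.

### 2.2 Markov Decision Process with a Reward Machine

We allow a known additional reward $\kappa\in\mathbb R^{\mathcal S\times\mathcal A}$, which we call a *toll*. It may represent control effort or an incentive set by the experimenter. The model of Shehab et al. (2025) is $\kappa=0$. The expert maximizes the expected discounted sum of machine rewards, tolls and policy entropy. We choose units in which the entropy weight is one.

For a product state $i=(s,u)$ and a state $t$, write

$$it=(t,\delta_{\mathbf u}(u,L(t))),\qquad r(i,t)=\delta_{\mathbf r}(u,L(t)).$$

The optimal policy is given by the soft Bellman equations (Ziebart, 2010):

$$Q_{i,a}=\kappa(s,a)+\sum_t\mathcal P(t|s,a)\big(r(i,t)+\gamma V_{it}\big),\qquad V_i=\log\sum_a e^{Q_{i,a}},\qquad \pi_i(a)=e^{Q_{i,a}-V_i}.\tag{1}$$

The Bellman operator is a contraction, so the solution is unique. Its derivative in $V$ is $\gamma$ times a stochastic matrix. By the implicit function theorem, $V$ is real analytic in the tolls and rewards.

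### 2.3 Prefix Tree Policy

If a history $\tau$ leads to node $u$, let $\pi^{\mathcal R}(\cdot|\tau)=\pi_{(\tau_{end},u)}$. This is the *prefix tree policy* of Shehab et al. (2025). Its *depth-$l$ restriction* records histories with at most $l$ states. Depth one therefore records only the distribution of the first action at each starting state.

**Definition 1.** Two machines are **policy-equivalent** if they have the same prefix tree policy. They are **return-equivalent** if, for each $s$, the difference $J^{\mathcal R}-J^{\mathcal R'}$ is constant on the infinite paths starting at $s$.

Return-equivalence is the ambiguity produced by potential-based shaping (Ng et al., 1999). Conditional on any history, it shifts the objective of every policy by the same constant. It therefore implies policy-equivalence for every toll and every kernel that introduces no new edges.

Fix in advance a countable set $\mathcal V\subset\mathbb R$ of known reward values, such as $\emptyset$, $\{0,1\}$ or $\mathbb Q$. For a pair of machines, let $q=q(\mathcal R,\mathcal R')$ be the number of distinct values outside $\mathcal V$ that occur as rewards in either machine. If both have at most $u_{\max}$ nodes, then $q\le2ku_{\max}$. If each pays either zero or a single unknown amount and $0\in\mathcal V$, then $q\le2$ regardless of size.

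### 2.4 Problem Statement

We consider two problems.

- **(P1)** How much of the infinite-depth policy is determined by its depth-one restriction?
- **(P2)** When does that restriction determine the machine up to return-equivalence?

In both, the environment is fixed first. The true machine and its competitors may depend on it.

## 3 Methodology

### 3.1 Agreement Vectors

To compare two machines, solve (1) on $I=\mathcal S\times(\mathcal U\sqcup\mathcal U')$. Write $i\sim j$ if $i$ and $j$ have the same MDP state and $\pi_i=\pi_j$. For $i\sim j$ at state $s$ and actions $a,b$, define the *agreement vector* $g_{ijab}\in\mathbb R^{\mathcal S\times\mathcal A}$ by

$$g_{ijab}(t,c)=\big(\mathcal P(t|s,a)-\mathcal P(t|s,b)\big)\big(\pi_{it}(c)-\pi_{jt}(c)\big).\tag{2}$$

Let $\rho$ be the dimension of the span of all agreement vectors. It controls where an agreement can be followed by a disagreement.

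**Lemma 1.** *There is a set $B$ of at most $d\rho$ states with the following property. If $i\sim j$ at $s$, the edge $s\to t$ is controlled and $t\notin B$, then $it\sim jt$.*

*Proof.* Choose $\rho$ agreement vectors that span the others. Let $B$ contain the states at which one of them has a nonzero entry. Each contributes at most $d$ states, and every agreement vector vanishes outside $B$. Now use (2) with actions $a,b$ for which $\mathcal P(t|s,a)\ne\mathcal P(t|s,b)$. ∎

### 3.2 A Rank Bound

Call $\gamma$ *generic* if it is transcendental over the field $\mathbb Q(\mathcal P)$ generated by the transition probabilities. This excludes countably many values.

A toll on action $c$ at state $t$ affects the difference between the log-odds at $i$ and $j$. Its effect through the next step is $\gamma g_{ijab}(t,c)$. It also acts through all later visits to $t$, and these effects could cancel. The next result shows that they cannot cancel persistently.

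**Proposition 1.** *Let $\gamma$ be generic and fix two machines. Suppose the relation $\sim$ is constant as $\kappa$ ranges over a real analytic submanifold of $\mathbb R^D$ of codimension $e$. Then $\rho\le e$ at every point of that submanifold.*

*Proof.* See Appendix A.2. ∎

One cannot prove this by simply letting $\gamma$ tend to zero, because the policies and the submanifold depend on $\gamma$. Ax's theorem replaces them by a linear system with coefficients in $\mathbb Q(\mathcal P)[\gamma]$. In that system, $\gamma$ can be set to zero while the policies stay fixed.

Counting parameters makes the bound uniform over all machines.

**Proposition 2.** *Let $\gamma$ be generic. For almost every toll, every pair of reward machines satisfies $\rho\le q$.*

*Proof.* See Appendix A.3. ∎

### 3.3 From Depth One to Infinite Depth

We can now answer (P1).

**Theorem 1.** *Take any labeled MDP model with generic $\gamma$. For almost every toll, the following holds for all pairs of machines $\mathcal R,\mathcal R'$ simultaneously. There is a set $B\subseteq\mathcal S$ with $|B|\le d\,q(\mathcal R,\mathcal R')$ such that, for every history $\tau$ and every controlled edge $\tau_{end}\to t$ with $t\notin B$,*

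$$\pi^{\mathcal R}(\cdot|\tau)=\pi^{\mathcal R'}(\cdot|\tau)\quad\Longrightarrow\quad\pi^{\mathcal R}(\cdot|\tau t)=\pi^{\mathcal R'}(\cdot|\tau t).$$

*In particular, machines with the same depth-one restriction have the same policy after every history that uses controlled edges and does not enter $B$.*

*Proof.* Combine Proposition 2 with Lemma 1, applied to the two product states reached by $\tau$. The last statement follows by induction on the length of the history. ∎

The size of $B$ does not depend on the number of states or on the horizon. It depends on the machines only through $q$. The toll may be drawn from any density, supported as close to zero as desired.

**Corollary 1.** *In the setting of Theorem 1, suppose every edge is controlled. Then any two machines with rewards in $\mathcal V$ and the same depth-one restriction are policy-equivalent.*

*Proof.* Here $q=0$, so $B$ is empty. ∎

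**Remark 1.** The two machines in Theorem 1 may use different labeling functions. If a node bound is imposed and $\mathcal V$ is finite, only finitely many discount factors need to be excluded, and the good tolls contain an open dense set. Both statements are proved in Appendix A.3.

### 3.4 Exact Identification in Grid Worlds

The set $B$ is harmless when the environment offers routes around it. We show this for enlarged versions of the room environment used by Shehab et al. (2025).

A *room grid world of width $h\ge2$* is a rectangular array of $h\times h$ rooms, with $L$ constant on each room. The successors of a cell are its four neighbors, with the cell itself replacing any neighbor outside the rectangle. We require that, for each $s$, the vectors $\mathcal P(\cdot|s,a)$ span all real vectors supported on the successors of $s$. This holds if the agent makes its intended move with probability $1-\epsilon$ and a uniformly random move otherwise, for any $\epsilon\in[0,1)$.

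Every edge is then controlled. Indeed, if $\mathcal P(t|s,a)=c$ for all $a$, the nonzero vector $\mathbf 1_{\{t\}}-c\mathbf 1$ on the successors of $s$ would be orthogonal to all of these vectors. Also, $d\le4$.

**Theorem 2.** *Take a room grid world with generic $\gamma$. For almost every toll, the following holds for all non-stuttering machines $\mathcal R,\mathcal R'$. If their first action distributions agree at $4q+1$ cells in distinct rows of a room, then $J^{\mathcal R}-J^{\mathcal R'}$ is constant on all infinite paths starting in that room. Consequently, if $h>4q$, equality of the depth-one restrictions implies return-equivalence.*

*Proof.* See Appendix A.4. ∎

For example, consider non-stuttering machines that pay zero or one unknown real amount. Nine first action distributions identify such a task from a given starting room, however many stages it has.

The relation between $h$ and $q$ cannot be improved by more than a constant factor.

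**Proposition 3.** *Take a room grid world in which two adjacent rooms carry distinct labels found nowhere else. For every $\gamma$, every toll and every $l\ge1$, there are two non-stuttering machines with $l+4h+3$ nodes and $q\le8h+3$ that have the same depth-$l$ restriction but are not policy-equivalent.*

*Proof.* See Appendix A.5. ∎

Thus depth one suffices for $q<h/4$, whereas no finite depth suffices for all pairs with $q\le8h+3$. In this setting, a larger environment reduces the required depth.

### 3.5 Identification without Tolls

Generic transition probabilities can replace the tolls when the kernel is dense. The next theorem uses the original model and permits every discount factor.

**Theorem 3.** *Let $\kappa=0$ and $\gamma\in(0,1)$. Suppose each label is carried by at least $n^2+2nk+n+2$ states. For almost every kernel, any two machines with at most $n$ nodes and the same depth-one restriction are return-equivalent.*

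*Proof.* See Appendix A.6. ∎

## 4 Learning From Demonstrations

### 4.1 Verifying a Candidate

Theorems 2 and 3 provide a verification test. Given a candidate machine, solve (1) and compare its first action distributions with the expert's. If the pair meets the hypotheses of either theorem, the distributions agree exactly when the candidate is return-equivalent to the true machine.

The candidate may come from any method, including the SAT procedure of Shehab et al. (2025) run at a small depth. Verification requires neither longer histories nor an enumeration of the other SAT solutions.

### 4.2 Demonstrations of Length One

Define

$$\operatorname{dist}(\mathcal R,\mathcal R')=\max_s\Big[\max_\tau(J^{\mathcal R}-J^{\mathcal R'})(\tau)-\min_\tau(J^{\mathcal R}-J^{\mathcal R'})(\tau)\Big],$$

where $\tau$ ranges over infinite paths from $s$. A policy optimal for one machine loses at most this amount under the other, for any toll and any kernel that introduces no new edges.

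Fix an environment satisfying the conclusion of Theorem 2. Let $\mathfrak F$ consist of the non-stuttering machines with at most $n$ nodes and fewer than $h/8$ distinct reward values, all in $[-1,1]$. Observe $N$ independent first actions of an expert for $\mathcal R\in\mathfrak F$ at each state. Let $\widehat{\mathcal R}\in\mathfrak F$ minimize the sup-norm distance between its depth-one policy and the empirical frequencies.

**Proposition 4.** *There are $C,\beta>0$, depending only on the environment and $n$, such that for every $\mathcal R\in\mathfrak F$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\operatorname{dist}(\mathcal R,\widehat{\mathcal R})\le C\left(\frac{\log(2D/\delta)}{N}\right)^{\beta}.$$

*Proof.* See Appendix A.7. ∎

## 5 Examples

Neither genericity hypothesis in Theorem 1 can be removed.

### 5.1 An Exceptional Toll

Let $\mathcal S=\{\mathrm A,\mathrm B\}\times\mathbb Z_m$, labeled by the first coordinate. Action $a\in\{\mathrm A,\mathrm B\}$ moves $(p,j)$ to $(a,j+1)$. One machine pays $1$ if the third label is $\mathrm A$, and the other pays $1$ if it is $\mathrm B$. All remaining rewards are zero.

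With $\kappa=0$, both experts choose the first action uniformly. Their second action distributions differ at every state. Hence $B$ would have to contain all $2m$ states, although $dq\le4$.

### 5.2 An Exceptional Discount Factor

At state $s$, let action 1 lead to $t$ or to an absorbing state, each with probability $1/2$. Let action 2 lead to $t$ through one intermediate state. At $t$, the two actions lead to absorbing states labeled $\mathrm A$ and $\mathrm B$. All other states have a third label. Compare the one-node machine that pays $1$ for $\mathrm A$ with the zero machine.

Their policies differ at $t$ for every toll. If their values at $t$ differ by $\Delta$, their action values at $s$ differ by $\gamma\Delta/2$ and $\gamma^2\Delta$. At $\gamma=1/2$, their policies therefore agree at $s$. In a disjoint union of many copies, $B$ must contain every copy of $t$.

## 6 Limitations and future work

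Our results concern identification and verification. They do not give a polynomial-time method for finding a machine from depth-one data. The constants in Proposition 4 are not explicit, and they must deteriorate for long tasks because distant rewards are discounted. The SAT stage of Shehab et al. (2025) needs neither optimality nor a known kernel, whereas our argument uses both.

It remains open whether Theorem 1 holds without tolls for generic kernels on an arbitrary sparse graph. We also have no test for whether a particular rational discount factor is exceptional.

## 7 Conclusion

An optimal expert need not perform a task for the task to be identified. Under a generic small perturbation, its first action distributions determine its behavior at every depth, apart from histories that pass through a small set of states. In wide grid worlds and large generic MDPs, they determine the reward machine up to shaping.

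# Appendices

## A Proofs

### A.1 Results Used

**Ax's theorem** (Ax, 1971, Theorem 3). Let $x_1,\dots,x_m$ be real analytic functions on an open ball. Suppose no nontrivial rational linear combination of them is constant. Then

$$\operatorname{td}\,\mathbb C(x_1,\dots,x_m,e^{x_1},\dots,e^{x_m})\ge m+\operatorname{rank}(dx),$$

where $\operatorname{rank}(dx)$ is the maximal rank of their Jacobian.

**Definable sets** (Wilkie, 1996; van den Dries and Miller, 1994; van den Dries, 1998). Call a set *definable* if it is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$ with real parameters.

- Every definable set is a finite disjoint union of definable connected real analytic submanifolds. Its dimension is the largest of their dimensions. In particular, a countable definable set is finite.
- Projection does not increase dimension.
- The dimension of a definable family is at most the dimension of its base plus the largest dimension of a fiber.
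- A definable subset of $\mathbb R^D$ has empty interior exactly when its dimension is less than $D$. It is then null and nowhere dense.

**Łojasiewicz inequality** (Bierstone and Milman, 1988, Theorem 6.4). Let $f,g$ be continuous subanalytic functions on a compact box, with $f^{-1}(0)\subseteq g^{-1}(0)$. Then $|g|\le C|f|^\alpha$ for some $C,\alpha>0$.

**Borsuk–Ulam theorem.** A continuous map from the unit sphere of $\mathbb R^{m+1}$ to $\mathbb R^m$ takes the same value at some pair of antipodal points.

### A.2 Proof of Proposition 1

If $e=D$, there is nothing to prove. Otherwise, fix a point $\kappa^0$ of the submanifold. Let $\mathcal N$ be a neighborhood of $\kappa^0$ in it, analytically parametrized by a ball of dimension $D-e$. On $\mathcal N$, consider the analytic functions

$$x_{i,a}=\log\pi_i(a)=Q_{i,a}-V_i.$$

For $z\in\mathbb R$, define a linear map $T_z:\mathbb R^{\mathcal S\times\mathcal A}\times\mathbb R^I\to\mathbb R^{I\times\mathcal A}$ by

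$$T_z(\alpha,v)_{i,a}=\alpha(s,a)+z\sum_t\mathcal P(t|s,a)v_{it}-v_i,\qquad i=(s,u).$$

The machine rewards are fixed, so (1) gives

$$x(\kappa)-x(\kappa^0)=T_\gamma\big(\kappa-\kappa^0,\ V(\kappa)-V(\kappa^0)\big).\tag{3}$$

**Step 1: three linear spaces.** Let $\Lambda\subseteq\mathbb R^{I\times\mathcal A}$ be the smallest subspace defined by rational linear equations that contains $x(\kappa)-x(\kappa^0)$ for every $\kappa\in\mathcal N$. Since $\sim$ is constant on $\mathcal N$, each $\xi\in\Lambda$ satisfies $\xi_{i,a}=\xi_{j,a}$ whenever $i\sim j$.

Let $\pi^0$ be the policy at $\kappa^0$, and put

$$\Pi=\Big\{\xi:\ \sum_a\pi_i^0(a)\,\xi_{i,a}=0\ \text{ for all }i\Big\}.$$

For $i\sim j$ at $s$ and actions $a,b$, define

$$f_{ijab}(v)=\sum_t\big(\mathcal P(t|s,a)-\mathcal P(t|s,b)\big)(v_{it}-v_{jt}).$$

Finally, put

$$X_z=\{(\alpha,v):\ T_z(\alpha,v)\in\Lambda,\ \ f_{ijab}(v)=0\text{ for all }i\sim j\text{ and all }a,b\}.$$

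For $\xi=T_z(\alpha,v)$ and $i\sim j$, direct expansion gives

$$\xi_{i,a}-\xi_{i,b}-\xi_{j,a}+\xi_{j,b}=z\,f_{ijab}(v).$$

The left side vanishes if $\xi\in\Lambda$. As $\gamma\ne0$, it follows that $X_\gamma=T_\gamma^{-1}(\Lambda)$.

**Step 2: the functions $x$.** Let $\nu=\dim\ker T_\gamma$. By (3), the function $x-x(\kappa^0)$ takes values in $T_\gamma(X_\gamma)$. Since $\ker T_\gamma\subseteq X_\gamma$,

$$\operatorname{td}\,\mathbb C(x)\le\dim X_\gamma-\nu.\tag{4}$$

The map $\kappa\mapsto(\kappa,V(\kappa))$ is an immersion of $\mathcal N$. Composing it with $T_\gamma$ lowers the rank by at most $\nu$, so

$$\operatorname{rank}(dx)\ge D-e-\nu.\tag{5}$$

**Step 3: the functions $e^x$.** Let $Y$ be the Zariski closure of $\{\pi(\kappa):\kappa\in\mathcal N\}$ in $(\mathbb C\setminus\{0\})^{I\times\mathcal A}$. Analytic functions on a ball form an integral domain. Hence $Y$ is irreducible and $\dim Y=\operatorname{td}\,\mathbb C(e^x)$.

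On $Y$ we have $\sum_a y_{i,a}=1$ for every $i$. For each integer vector $w\perp\Lambda$, the monomial $\prod_{i,a}y_{i,a}^{w_{i,a}}$ is constant on $Y$. Such vectors span $\Lambda^\perp$, because $\Lambda$ is defined over $\mathbb Q$.

Write a Zariski tangent vector to $Y$ at $\pi^0$ as $(\pi_i^0(a)\xi_{i,a})_{i,a}$. Differentiating the equations above shows that $\xi$ lies in the complexification of $\Lambda\cap\Pi$. The tangent space has dimension at least $\dim Y$, so

$$\operatorname{td}\,\mathbb C(e^x)\le\dim(\Lambda\cap\Pi).\tag{6}$$

**Step 4: applying Ax's theorem.** Choose $\dim\Lambda$ coordinates that form a coordinate system on $\Lambda$. By minimality of $\Lambda$, no nontrivial rational combination of the corresponding functions $x_{i,a}$ is constant. The remaining functions $x_{i,a}$ are affine combinations of these, so the chosen functions have Jacobian rank $\operatorname{rank}(dx)$. Ax's theorem gives

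$$\operatorname{td}\,\mathbb C(x)+\operatorname{td}\,\mathbb C(e^x)\ge\dim\Lambda+\operatorname{rank}(dx).$$

This also holds trivially if $\Lambda=0$. Substituting (4), (5) and (6) yields

$$\dim X_\gamma-\big(\dim\Lambda-\dim(\Lambda\cap\Pi)\big)\ge D-e.\tag{7}$$

**Step 5: setting the discount to zero.** The space $X_z$ is the kernel of a matrix with entries in $\mathbb Q(\mathcal P)[z]$. A minor that is nonzero at $z=0$ is a nonzero polynomial over $\mathbb Q(\mathcal P)$, so it is also nonzero at the generic value $\gamma$. Hence $\dim X_0\ge\dim X_\gamma$.

Let $Z=\{(\alpha,v)\in X_0:T_0(\alpha,v)\in\Pi\}$. This is the kernel of the map $X_0\to\Lambda/(\Lambda\cap\Pi)$ induced by $T_0$. By (7), $\dim Z\ge D-e$.

For $(\alpha,v)\in Z$ and $i=(s,u)$, the definition of $\Pi$ gives

$$v_i=\sum_c\pi_i^0(c)\,\alpha(s,c).$$

Thus $\alpha$ determines $v$, and the vectors $\alpha$ arising from $Z$ form a space of dimension at least $D-e$. Substituting this expression for $v$ into $f_{ijab}(v)=0$ gives $\langle g_{ijab},\alpha\rangle=0$. All agreement vectors at $\kappa^0$ are therefore orthogonal to a subspace of codimension at most $e$. Hence $\rho\le e$. ∎

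### A.3 Proof of Proposition 2

A *template* specifies the node sets, initial nodes and transition functions of two machines. It also assigns to each machine transition either a value in $\mathcal V$ or one of $q$ variables $\theta_1,\dots,\theta_q$. There are countably many templates. Every pair of machines is obtained from a template with $q=q(\mathcal R,\mathcal R')$ by choosing $\theta\in\mathbb R^q$.

Fix a template and let

$$\mathcal B=\{(\theta,\kappa):\rho(\theta,\kappa)>q\}.$$

This set is definable, because (1) defines the policies and both $\sim$ and the rank condition are first-order conditions on them.

Fix $\theta$. Partition the fiber $\mathcal B_\theta$ according to the finitely many possibilities for $\sim$, and partition each part into analytic submanifolds. By Proposition 1, each of these has codimension at least $q+1$. Therefore $\mathcal B$ is empty or

$$\dim\mathcal B\le q+(D-q-1)=D-1.$$

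Its projection to the tolls is null and nowhere dense. The union over all templates is null, which proves the proposition. ∎

For Remark 1, first note that the argument uses labels only to define $it$ and $r(i,t)$. We may therefore include a separate labeling function for each machine in the template.

Next, a node bound and a finite $\mathcal V$ leave only finitely many templates to consider. The set of $\gamma$ for which the exceptional tolls have nonempty interior is then definable. It contains no generic value, so it is countable and hence finite. For every other $\gamma$, the exceptional tolls are null and nowhere dense.

### A.4 Proof of Theorem 2

We first record a consequence of the spanning condition. Suppose $i\sim j$ at $s$. Then $Q_{i,a}-Q_{j,a}=V_i-V_j$ for every $a$. The tolls cancel in this difference. Hence the vector with entries

$$r(i,t)-r(j,t)+\gamma(V_{it}-V_{jt})-(V_i-V_j),$$

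indexed by the successors $t$ of $s$, is orthogonal to every $\mathcal P(\cdot|s,a)$. It must vanish, so

$$V_i-V_j=r(i,t)-r(j,t)+\gamma(V_{it}-V_{jt})\quad\text{for every edge }s\to t.\tag{8}$$

**Routes avoiding $B$.** Let $X_*$ be the room containing the observed cells. Take $B$ from Theorem 1, so $|B|\le4q<h$. In each horizontal band of rooms, choose a full grid row that avoids $B$. In each vertical band, choose a full grid column that avoids $B$. The observed cells lie in $4q+1$ distinct rows, so the row through $X_*$ can be chosen to contain an observed cell $s_*$.

In each room, the chosen row and column form a connected cross with at least two cells. The crosses of adjacent rooms contain adjacent cells.

Call a triple $(X,u,u')$ *reachable* if some history from room $X_*$ ends in room $X$ and leads the two machines to $u$ and $u'$. By non-stuttering, these nodes depend only on the sequence of rooms visited, with consecutive repetitions deleted. They do not change while the agent stays in $X$.

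Any such sequence of rooms can be followed along the crosses, starting at $s_*$ and ending at any prescribed cell of the last cross. Theorem 1 therefore gives

$$(s,u)\sim(s,u')\quad\text{for every reachable }(X,u,u')\text{ and every }s\text{ in the cross of }X.\tag{9}$$

**A potential.** For a reachable triple, define

$$\Phi(X,u,u')=\frac{\delta_{\mathbf r}(u,L(X))-\delta'_{\mathbf r}(u',L(X))}{1-\gamma}.$$

Each cell $s$ of the cross of $X$ has a neighbor in that cross. By (9), equation (8) applies in both directions between the two cells. Solving these two equations gives $V_{(s,u)}-V_{(s,u')}=\Phi(X,u,u')$.

Let $X^+$ be a room adjacent to $X$. Let $u^+,u'^+$ be the nodes reached from $u,u'$ on its label. Applying (8) to an edge between the two crosses gives

$$\delta_{\mathbf r}(u,L(X^+))-\delta'_{\mathbf r}(u',L(X^+))=\Phi(X,u,u')-\gamma\,\Phi(X^+,u^+,u'^+).\tag{10}$$

For $X^+=X$, the same identity holds by the definition of $\Phi$.

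Identity (10) involves only rooms and nodes. It therefore holds at every step of every path from $X_*$, including paths through $B$. Summing with discount, the return difference equals $\Phi$ at the initial triple. That triple is the same for all paths from $X_*$.

If $h>4q$ and the depth-one restrictions agree, apply this argument to every room. ∎

### A.5 Proof of Proposition 3

Let $\mathrm A$ and $\mathrm B$ be the two labels. Use a chain of nodes $u_0,\dots,u_{l+4h+2}$ with initial node $u_0$. Node $u_j$ advances on $\mathrm A$ if $j$ is even and on $\mathrm B$ if $j$ is odd. All other transitions are self-loops, and the last node is absorbing. This machine is non-stuttering.

For a unit vector $\theta\in\mathbb R^{4h+1}$, let $\mathcal R_\theta$ pay $\theta_j$ on the transition from $u_{l+j}$ to $u_{l+j+1}$, for $1\le j\le4h+1$. All other rewards are zero.

Let $X$ be the room whose label advances $u_l$. A history that leads to $u_l$ ends outside $X$. Hence the machine can enter $u_{l+1}$ only at a boundary cell of $X$, and there are at most $4h$ such cells. The values $V_{(t,u_{l+1})}$ at these cells depend continuously on $\theta$. By the Borsuk–Ulam theorem, they coincide for some pair $\theta,-\theta$.

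Consider the product states reached by histories that end at one of $u_0,\dots,u_l$. On these states, $\mathcal R_\theta$ and $\mathcal R_{-\theta}$ have the same Bellman equations with the same boundary values. By contraction, their values and policies coincide there. A history with at most $l$ states cannot pass $u_l$, so the depth-$l$ restrictions agree. The two machines use at most $8h+3$ reward values in total.

Suppose they were policy-equivalent. Summing (8) along paths would show that they are return-equivalent. Start in room $\mathrm A$. A path that stays there has return difference zero. Another path alternates between the two rooms until the first nonzero $\theta_j$ is paid, and then stays in its current room. Its return difference is $2\gamma^m\theta_j\ne0$ for some $m$. This is a contradiction. ∎

### A.6 Proof of Theorem 3

Pad both machines to $n$ nodes and let $U$ be the disjoint union of their node sets. Fix the transition functions, for which there are finitely many choices. The rewards form a vector $\theta\in\mathbb R^{2nk}$. Let $\mathcal S_p=L^{-1}(p)$, and name two of the actions 1 and 2.

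Define vectors $W_t,Q_{s,a}\in\mathbb R^U$ by

$$W_t(u)=\delta_{\mathbf r}(u,L(t))+\gamma V_{(t,\delta_{\mathbf u}(u,L(t)))},\qquad Q_{s,a}=\sum_t\mathcal P(t|s,a)W_t.\tag{11}$$

Then $V_{(s,u)}=\log\sum_a e^{Q_{s,a}(u)}$. Write $u\approx u'$ if $W_t(u)-W_t(u')$ does not depend on $t$.

**Claim.** For almost every kernel, the following holds for all $\theta$, labels $p$, nodes $u,u'$ and $c\in\mathbb R$. Each of these conditions implies $u\approx u'$:

1. $Q_{s,1}(u)-Q_{s,2}(u)=Q_{s,1}(u')-Q_{s,2}(u')$ for all $s\in\mathcal S_p$.
2. $V_{(s,u)}-V_{(s,u')}=c$ for all $s\in\mathcal S_p$.

To prove the claim, fix $p,u,u'$ and one of the two conditions. Suppose it holds but $u\not\approx u'$. Let $E\subseteq\mathbb R^U$ be the affine hull of the vectors $W_t$, and fix its dimension $j$. Every $Q_{s,a}$ lies in $E$, and $y\mapsto y(u)-y(u')$ is nonconstant on $E$.

For each $s\in\mathcal S_p$, the condition is an analytic equation in $(Q_{s,a})_a\in E^{\mathcal A}$ that does not hold identically. This is immediate for condition 1. For condition 2, set every $Q_{s,a}$ equal to $y$, which makes its left side $y(u)-y(u')$.

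We now bound the dimension of the definable set of all such tuples $(\theta,c,E,Q,\mathcal P)$.

- The pair $(\theta,c)$ contributes at most $2nk+1$.
- The affine space $E$ contributes at most $(j+1)(2n-j)\le n(n+1)$.
- Given these, $Q$ contributes at most $jD-|\mathcal S_p|$, because each $s\in\mathcal S_p$ imposes a nontrivial analytic equation on its own variables.
- The pair $(\theta,Q)$ determines $W$. Since the $W_t$ have affine hull $E$, equation (11) imposes $j$ independent affine conditions on each probability vector $\mathcal P(\cdot|s,a)$. So $\mathcal P$ contributes at most $(|\mathcal S|-1-j)D$.

The total is at most

$$(|\mathcal S|-1)D+n^2+2nk+n+1-|\mathcal S_p|.$$

This is less than $(|\mathcal S|-1)D$, the dimension of the space of kernels. The offending kernels therefore form a null set. A finite union over the choices made proves the claim.

Now take a kernel satisfying the claim, and suppose the depth-one restrictions agree. For each initial label $p$, the nodes reached by the two machines satisfy condition 1. They are therefore related by $\approx$.

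Suppose $u\approx u'$, and let $\omega(u,u')$ be the constant $W_t(u)-W_t(u')$. By (11), $V_{(s,u)}-V_{(s,u')}=\omega(u,u')$ for every $s$. Let $u^+,u'^+$ be the successors of $u,u'$ on a label $p$. The first equation in (11) shows that $V_{(t,u^+)}-V_{(t,u'^+)}$ is constant on $\mathcal S_p$. Condition 2 gives $u^+\approx u'^+$, and therefore

$$\omega(u,u')=\delta_{\mathbf r}(u,p)-\delta_{\mathbf r}(u',p)+\gamma\,\omega(u^+,u'^+).$$

Summing along any infinite path shows that the return difference depends only on its first label. ∎

### A.7 Proof of Proposition 4

The class $\mathfrak F$ is a finite union of families parametrized by compact boxes of reward values. In particular, $\widehat{\mathcal R}$ exists.

Fix two such families. On the product of their boxes, let $f$ be the sup-norm distance between the depth-one policies. It is a maximum of finitely many analytic functions, so it is continuous and subanalytic.

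On a finite graph, the largest and smallest discounted returns are attained by rules that choose one successor at each vertex. Apply this to the product of the MDP graph with both machines. It follows that $\operatorname{dist}$ is continuous and piecewise linear in the reward values.

Every pair in $\mathfrak F$ has $4q<h$. By Theorem 2, $f=0$ implies $\operatorname{dist}=0$. The Łojasiewicz inequality gives $\operatorname{dist}\le C_0f^\alpha$. There are finitely many pairs of families and $f\le1$, so one choice of $C_0,\alpha$ works for all of them.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every empirical frequency is within

$$\eta=\sqrt{\frac{\log(2D/\delta)}{2N}}$$

of its true value. By the choice of $\widehat{\mathcal R}$, we then have $f(\mathcal R,\widehat{\mathcal R})\le2\eta$. Hence $\operatorname{dist}(\mathcal R,\widehat{\mathcal R})\le C_0(2\eta)^\alpha$, which is the stated bound with $\beta=\alpha/2$. ∎
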